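\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\zs}{z^\star}
\newcommand{\wmax}{\omega_{\max}}
\newcommand{\sg}[1]{\lceil #1\rfloor}
\newcommand{\Int}{\operatorname{int}}

\begin{document}
\title{Circumnavigation of an Unknown Static Target in Nearly Minimum Time by Memoryless Range and Range Rate Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a UAV with constant speed $V$ and turn rate limit $\wmax$ that must orbit a static target at a radius $r_d>V/\wmax$. It measures only range and range rate, which do not reveal on which side the target lies. For every $\varepsilon>0$ we construct a memoryless, three-valued law that puts the UAV exactly on the clockwise orbit, from every initial state, at most $\varepsilon$ later than is possible with full state information. Motions are understood as limits of sample-and-hold motions. On bounded sets of initial states, any prescribed accuracy is met by the same deadline if the sampling period $h$ is small and the measurement errors are at most a small multiple of $h^2$. No memoryless law with this robustness achieves $\varepsilon=0$. Under the same turn rate limit, the known laws that aim at a tangent point lose at least $2\pi/\wmax$ in the worst case. We also show that the original unsaturated tangent law converges to its circle for every positive gain.
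\end{abstract}

\noindent\textit{Keywords:} Circumnavigation, UAV, minimum time, output feedback

\section{Introduction}

An Unmanned Aerial Vehicle (UAV) with fixed wings watches a target by flying around it, a task known as \emph{circumnavigation}. Without GPS or a bearing sensor, it may know only its distance from the target and the rate at which this distance changes. These two numbers are the same for a target on the left and for its mirror image on the right.

In~\cite{CMCK}, Cao, Muse, Casbeer and Kingston showed that this information suffices for global convergence. Their memoryless law aims the UAV at a tangent point of the circle of radius $r_d$. Their main theorem states that the range converges from every initial state if the gain satisfies $k>1/(2r_d^2)$. They also give a saturated law, for a turn rate limit larger than $V/r_d$. In~\cite{Cao}, a bounded tangent law was shown to be globally convergent and locally exponentially stable, and the range rate was replaced by an estimate. In~\cite{DYS} and~\cite{DYXH}, other laws were shown to converge from every initial state, exponentially after a finite transient. These two papers also treat time-varying radii and moving targets, respectively. None of these convergence theorems compares the arrival time with the least possible one.

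The least possible time has been studied when the full state is known. Shortest paths of bounded curvature were described in~\cite{Dubins}, and shortest paths to a circle in~\cite{MBGS,MCVF,Chen}. In~\cite{AB07}, Ancona and Bressan constructed, for general nonlinear systems, a piecewise constant feedback that reaches a small ball in nearly minimum time from a compact set of states. These results do not apply to range and range rate feedback. A fast UAV must turn left for a distant target on its left and right for a distant target on its right, whereas a memoryless law gives the same command in both cases.

The main contribution of this paper is to show that this ambiguity costs arbitrarily little time. Let the target be static and let the turn rate limit exceed $V/r_d$, as for the saturated law of~\cite{CMCK}. Theorem~\ref{th:main} replaces asymptotic convergence by exact arrival within $\varepsilon$ of the full-information minimum time, with one memoryless law for all initial states. Arrival is exact in the limit of fast sampling, and accurate to any given tolerance for small sampling periods and correspondingly small errors. Theorem~\ref{th:lower} shows that $\varepsilon=0$ is impossible with this robustness. It also shows that, under the same turn rate limit, the laws of~\cite{CMCK,Cao} lose at least the time of a full turn in the worst case. Finally, Theorem~\ref{th:gain} removes the gain condition from the main theorem of~\cite{CMCK}. Moving targets and operation without the range rate are not treated.

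Several tools are borrowed. Sample-and-hold solutions follow~\cite{CLSS}, and tying the measurement error to the sampling period follows~\cite{Sontag}. Invariant tubes with an order of priority come from patchy feedback~\cite{AB99,AB07}. The final approach uses a terminal sliding surface~\cite{FYM} and a homogeneity argument~\cite{BB}. The new ingredient is a network of nearly optimal routes that never conflicts with its own mirror image.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:algorithm} describes the law. Section~\ref{sec:stable} analyzes the motion near the orbit, and Section~\ref{sec:main} proves the main result. Section~\ref{sec:lower} gives the lower bounds, Section~\ref{sec:gain} returns to the tangent law, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

The position $(x_1,x_2)$ and heading $\psi$ of the UAV obey
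\[
\dot x_1=V\cos\psi,\qquad \dot x_2=V\sin\psi,\qquad \dot\psi=\omega .
\]
The goal is to orbit the target clockwise at distance $r_d$. We make three assumptions:
\begin{itemize}
\item[1.] The target is static, and $V$ is a known positive constant;
\item[2.] $|\omega|\le\wmax$, where $\wmax>V/r_d$; and
\item[3.] Only the range $r$ and the range rate $\dot r$ are measured.
\end{itemize}
The orbit cannot be flown at all if $\wmax<V/r_d$. We choose units in which $V=\wmax=1$, so that the radius becomes $R=r_d\wmax/V>1$. Put $u=-\omega$, so that $u=1$ is a right turn.

Let $z=(x,y)=r(\cos\theta,\sin\theta)$ be the position of the target as seen from the UAV, with $x$ pointing ahead and $y$ to the right. The angle $\theta$ is the bearing angle of~\cite{CMCK}. Then
\begin{equation}\label{eq:dyn}
\dot z=F_u(z):=(uy-1,\,-ux),\qquad |u|\le1,
\end{equation}
and, for $r>0$,
\begin{equation}\label{eq:polar}
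\dot r=-\cos\theta,\qquad \dot\theta=-u+\frac{\sin\theta}{r}.
\end{equation}
The desired orbit is the single point $\zs=(0,R)$. The linear part of $F_u$ is skew-symmetric. Hence \emph{two solutions with the same input stay at a constant distance from each other}.

Let $T(z)$ be the infimum of the times in which measurable inputs steer $z$ to $\zs$. No controller can arrive sooner, whatever its sensors or memory. We have
\begin{equation}\label{eq:Tbounds}
|z|-R\le T(z)\le |z|+c_0,\qquad c_0:=R+2+4\pi .
\end{equation}
The first bound follows from $|\dot r|\le1$. For the second, join any pose on the orbit by a right turn, a segment and a right turn.

A bar denotes the mirror image of a point or a set, $\bar z=(x,-y)$, and $B(z,\rho)$ denotes a closed disc. The measurements determine exactly $x=-r\dot r$ and $|y|=r\sqrt{1-\dot r^2}$. A \emph{memoryless law} is therefore a function $f:\mathbb R^2\to[-1,1]$ with $f(\bar z)=f(z)$.

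\begin{definition}
In a \emph{sampled motion} with period $h$ and error $\eta$, the range and range rate are read at the times $t_j=jh$. The readings lie in $[0,\infty)\times[-1,1]$ and have arbitrary errors of size at most $\eta$. (At $r=0$ any reading of the range rate is allowed.) The value of $f$ at the readings is applied on $[t_j,t_{j+1})$. A \emph{limit motion} is a locally uniform limit of sampled motions from one initial state, with $h\to0$ and $\eta/h^2\to0$.
\end{definition}

Limit motions exist by the Arzel\`a--Ascoli theorem. Since $F_u$ is affine in $u$, they solve~\eqref{eq:dyn} with a weak limit of the inputs.

\begin{definition}\label{de:opt}
A memoryless law is \emph{$\varepsilon$-optimal} if, for all $M,\gamma>0$, there are $h_0,c>0$ such that every sampled motion with $|z(0)|\le M$, $h\le h_0$ and $\eta\le ch^2$ satisfies
\[
|z(t)-\zs|\le\gamma\qquad\text{for all }t\ge T(z(0))+\varepsilon .
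\]
\end{definition}

The law itself does not depend on $M$ or $\gamma$. Consequently, all its limit motions satisfy $z(t)=\zs$ for $t\ge T(z(0))+\varepsilon$.

\section{Algorithm}\label{sec:algorithm}

The idea is to prescribe turns only in thin tubes around a fine network of trajectories. Each command is necessarily issued in the mirror image of its tube as well. However, the command carries the state along the tube and across the mirror image. A UAV for which the command was intended therefore keeps receiving it, while its mirror twin receives it only briefly.

The law has parameters $\delta$, $\lambda$ and $\rho_e$, which are fixed in Section~\ref{sec:main}.

\subsection*{A. The network}

Put $p=x^2+(y-1)^2$ and $q=x^2+(y+1)^2$. Then $p(\bar z)=q(z)$, and~\eqref{eq:dyn} gives
\begin{equation}\label{eq:pq}
\dot p=-2(1-u)x,\qquad \dot q=-2(1+u)x .
\end{equation}
The input $u=1$ rotates the plane clockwise about $(0,1)$, and $u=-1$ rotates it counterclockwise about $(0,-1)$, both at unit rate. The input $u=0$ decreases $x$ at unit rate.

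For small $\delta>0$, choose sets $P,Q\subset[\delta/2,\infty)$ without finite accumulation points, with
\[
p^\star:=(R-1)^2\in P,\qquad q^\star:=(R+1)^2\in Q .
\]
We require every \emph{gap}, that is, every component $I$ of $[0,\infty)\setminus P$ or of $[0,\infty)\setminus Q$, to satisfy
\begin{equation}\label{eq:gap}
|I|\le \delta/(1+\sup I)^2 .
\end{equation}
The \emph{right circles} $\{p=a\}$, $a\in P$, are flown with $u=1$. The \emph{left circles} $\{q=b\}$, $b\in Q$, are flown with $u=-1$. They meet the $y$-axis at the ordinates $1\pm\sqrt a$ and $-1\pm\sqrt b$.

We further require that ordinates belonging to different circles have different absolute values, except at the common point $\zs$ of $\{p=p^\star\}$ and $\{q=q^\star\}$. These two circles comply, since their other ordinates are $2-R$ and $-R-2$. The remaining levels are chosen generically. It follows that $P\cap Q=\emptyset$ and that $\overline{\zs}$ lies on no circle.

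Each circle crosses the $y$-axis once with $\dot x=uy-1>0$ and once with $\dot x<0$. On every circle except $\{q=q^\star\}$, replace a short arc centered at the latter crossing by its chord. The chord is horizontal and is flown with $u=0$. Take the arcs so short that
\begin{itemize}
\item the region between an arc and its chord meets no other circle;
\item no chord meets the mirror image of a circle; and
\item the total length of all chords is at most $\delta$.
\end{itemize}
The condition on the ordinates makes this possible. A crossing point lies on the mirror image of its own circle only if it is the origin. In that case the $x$-axis separates the chord from that image.

Let $\Gamma$ be the union of the modified circles. Its \emph{vertices} are the common points of two circles and the ends of the chords. They divide $\Gamma$ into a locally finite family of closed, directed \emph{edges}. An edge $e$ is a solution $z_e:[0,\ell_e]\to\mathbb R^2$ of~\eqref{eq:dyn} with constant input $u_e\in\{-1,0,1\}$ and final vertex $v_e$. The components of $\mathbb R^2\setminus\Gamma$ are called \emph{cells}. By construction:
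\begin{itemize}
\item[(N1)] $\zs$ is a vertex and $\overline{\zs}\notin\Gamma$.
\item[(N2)] If $e$ meets $\overline{e'}$, then $u_e=u_{e'}$.
\item[(N3)] If $u_e\ne0$ and $(0,y)\in e\setminus\{\zs\}$, then $u_ey>0$.
\end{itemize}
For (N2), note that $p\in P$ on a right circle, while $p\in Q$ on the mirror image of a left circle.

For a vertex $v$, let $W(v)$ be the least duration of a path along edges from $v$ to $\zs$. Lemma~\ref{lem:route} shows that such paths exist. Those of duration at most $t$ lie in $B(0,R+t)$ and are finite in number. Thus the minimum is attained, and each sublevel set of $W$ is finite. For $v\neq\zs$, let $n(v)$ be the first edge of a minimizing path. Put
\[
W_e(s)=\ell_e-s+W(v_e),\qquad 0\le s\le\ell_e .
\]
In particular, $W_{n(v)}(s)=W(v)-s$.

\subsection*{B. The control law}

Write $\sg{s}^a=|s|^a\operatorname{sign}s$, and put $\xi=(r^2-R^2)/2$ and $w=r\dot r=-x$. Define
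\[
\sigma=\xi+\sg{w}^{3/2},\qquad
L=\tfrac65|\xi|^{5/3}+\xi w+\tfrac25|w|^{5/2},\qquad
D=\{y>0,\ L\le\lambda\}.
\]
Surround each edge by a slowly widening tube,
\[
U_e=\bigcup_{0\le s\le\ell_e}B\bigl(z_e(s),\rho_e(1+s)\bigr),\qquad \Ucal=D\cup\bigcup_eU_e .
\]
On $D$, let $\kappa=1$ if $\sigma>0$ and $\kappa=0$ otherwise. For $z\in\Ucal\setminus D$, put
\begin{equation}\label{eq:Lambda}
\Lambda(z)=\min\bigl\{W_e(s):\ |z-z_e(s)|\le\rho_e(1+s)\bigr\},
\end{equation}
and let $\kappa(z)=u_e$ for a minimizing pair $(e,s)$. Ties are broken by a fixed enumeration of the edges. The control law is
\begin{equation}\label{eq:law}
f(z)=\begin{cases}
\kappa(z),& z\in\Ucal,\\
\kappa(\bar z),& \bar z\in\Ucal,\\
0,&\text{otherwise}.
\end{cases}
\end{equation}
The parameters will be chosen so that the first two lines agree wherever both apply. Then $f(\bar z)=f(z)$, so $f$ is a function of $r$ and $\dot r$ alone.

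\section{Stable Motion}\label{sec:stable}

We first record the effect of sampling and errors. Let $\zeta_j$ be the point that corresponds to the $j$th readings and lies on the same side of the $x$-axis as $z(t_j)$. The input on $[t_j,t_{j+1})$ is $f(\zeta_j)$. For $\eta\le1$,
\[
|\zeta_j-z(t_j)|\le\eta+r(t_j)\bigl(\eta+\sqrt{2\eta}\bigr)\le3\bigl(1+r(t_j)\bigr)\sqrt\eta .
\]
Let $\Phi^u_t$ be the flow of $F_u$, and let $\eta\le ch^2$. The flow preserves distances. So, as long as $r\le M'$,
\begin{equation}\label{eq:step}
\bigl|\zeta_{j+1}-\Phi_h^{f(\zeta_j)}(\zeta_j)\bigr|\le\nu h,\qquad \nu:=6(1+M')\sqrt c .
\end{equation}
Hence $|\zeta_{j+1}-\zeta_j|=O(h)$, and every $C^1$ function $G$ satisfies
\begin{equation}\label{eq:G}
G(\zeta_{j+1})-G(\zeta_j)=h\bigl[\nabla G(\zeta_j)\cdot F_{f(\zeta_j)}(\zeta_j)+o(1)\bigr],
\end{equation}
where $o(1)\to0$ as $h,c\to0$, uniformly for $r\le M'$.

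\begin{lemma}\label{lem:terminal}
There is $c_1>0$ such that the following holds for all small $\lambda>0$. The set $D$ is a compact neighborhood of $\zs$, which shrinks to $\zs$ as $\lambda\to0$. Let $f=\kappa$ on $D$, and let $\gamma>0$. If $h$ and $c$ are small enough, every sampled motion with $\eta\le ch^2$ and $\zeta_j\in D$ satisfies
\[
|z(t)-\zs|\le\gamma\qquad\text{for all }t\ge t_j+10\lambda^{1/5}/c_1+h .
\]
\end{lemma}

\begin{proof}
The pair $(\xi,w)$ is a coordinate system on $\{y>0\}$ with origin $\zs$. The function $L$ is $C^1$. It is positive definite, because $|\xi w|\le\frac35|\xi|^{5/3}+\frac25|w|^{5/2}$. Put $A=(2\sg{\xi}^{2/3}+w)w$. Under the scaling $(\xi,w)\mapsto(s^3\xi,s^2w)$, the functions $L$, $A$ and $\sigma$ are homogeneous of degrees $5$, $4$ and $3$. This gives the statement about $D$.

Let $m=\min\{1,(R-1)/2\}$, and take $\lambda$ so small that $y\ge1+m$ on $D$. Since $\dot\xi=w$ and $\dot w=1-uy$,
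\[
\nabla L\cdot F_\kappa=A+\sigma(1-\kappa y)\le A-m|\sigma|\qquad\text{on }D .
\]
Where $\sigma=0$ we have $A=-w^2$. By compactness, there are $K,c_1>0$ with $A-K|\sigma|\le-c_1$ on the curve $L=1$ of the $(\xi,w)$-plane. If $\lambda^{1/5}\le m/K$, scaling gives
\[
\nabla L\cdot F_\kappa\le-c_1L^{4/5}\qquad\text{on }D .
\]

Choose $\lambda'\in(0,\lambda)$ with $\{y>0,\ L\le\lambda'\}\subset B(\zs,\gamma/2)$, and apply~\eqref{eq:G} with small $h$ and $c$. From a point of $D$ with $L\ge\lambda'/2$, one step decreases $L$ by at least $c_1hL^{4/5}/2$. By concavity, it decreases $L^{1/5}$ by at least $c_1h/10$. From a point with $L<\lambda'/2$, one step leads to $L\le\lambda'$. Short steps preserve $y>0$. Thus the samples remain in $D$, reach $\{L\le\lambda'\}$ within the stated time, and stay there. Finally, $z(t)$ is within $O(h)$ of the latest sample.
\end{proof}

It remains to bring the UAV into $D$ in nearly minimum time.

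\section{Main Result}\label{sec:main}

\begin{theorem}\label{th:main}
Consider the UAV dynamics~\eqref{eq:dyn} with $R>1$. For every $\varepsilon>0$, the parameters can be chosen so that~\eqref{eq:law} is an $\varepsilon$-optimal memoryless law with values in $\{-1,0,1\}$. In particular, from every initial state, every limit motion is on the clockwise orbit of radius $R$ for all $t\ge T(z(0))+\varepsilon$.
\end{theorem}

The proof rests on four lemmas. The first three show that the network contains nearly optimal routes close to every point. The fourth shows that the mirror images of the tubes cannot trap the UAV.

\begin{lemma}\label{lem:local}
Every $z$ near $\zs$ can be steered to $\zs$ in one of two ways: by $u=1$ until it is on $\{q=q^\star\}$ and then by $u=-1$, or by $u=-1$ until it is on $\{p=p^\star\}$ and then by $u=1$. The time needed tends to $0$ as $z\to\zs$. Moreover, $\mu(s):=\sup_{B(\zs,s)}T$ tends to $0$ as $s\to0$, and
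\begin{equation}\label{eq:modulus}
|T(z)-T(z')|\le\mu(|z-z'|)\qquad\text{for all }z,z' .
\end{equation}
\end{lemma}

\begin{proof}
Consider two cases.

(i) Let $p\ge p^\star$, and let $x\le0$ or $q\ge q^\star$. At the top of the circle through $z$ centered at $(0,1)$, the value of $q$ is $(\sqrt p+2)^2\ge q^\star$. It decreases strictly with the angle from the top. The circle therefore meets $\{q=q^\star\}$ at angles $\pm\phi_1$, where $0\le\phi_1\to0$ as $z\to\zs$. By hypothesis, the clockwise angle of $z$ from the top is at most $\phi_1$, and it also tends to $0$. So $u=1$ quickly leads to a point of $\{q=q^\star\}$ near $\zs$ with $x\ge0$. From there $u=-1$ quickly leads to $\zs$.

(ii) Let $q\le q^\star$, and let $x\ge0$ or $p\le p^\star$. At the top of the circle through $z$ centered at $(0,-1)$, the value of $p$ is $(\sqrt q-2)^2\le p^\star$. It increases strictly with the angle from the top. In the same way, $u=-1$ quickly leads to a point of $\{p=p^\star\}$ near $\zs$ with $x\le0$, and then $u=1$ leads to $\zs$.

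Since $\sqrt q\le\sqrt p+2$, case (i) applies when $q\ge q^\star$, and case (ii) applies when $p\le p^\star$. Otherwise the sign of $x$ selects a case. This proves the first claims and $\mu(s)\to0$.

An input that steers $z'$ to $\zs$ steers $z$ into $B(\zs,|z-z'|)$. This gives~\eqref{eq:modulus}.
\end{proof}

\begin{lemma}\label{lem:fine}
Let $\delta$ be small and $\tau=5\pi\delta^{1/4}$. Before the chords are inserted, every edge has duration at most $\tau/(1+|z|)^2$ for each of its points $z$. After they are inserted, $\ell_e\le1$ for all $e$, both $p$ and $q$ vary by at most $1$ on a cell, and the supremum $d$ of the diameters of the cells is $O(\sqrt\delta)$.
\end{lemma}

\begin{proof}
On a right circle, $z=(\sqrt a\sin\phi,\,1+\sqrt a\cos\phi)$ with $\dot\phi=1$, and $q=a+4+4\sqrt a\cos\phi$. On an interval of length $\ell\le2\pi$, the cosine varies by at least $1-\cos(\ell/2)\ge\ell^2/(2\pi^2)$. On an open arc without vertices, $q$ stays in one gap. By~\eqref{eq:gap} and $a\ge\delta/2$, such an arc has
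\[
\ell\le\frac{\pi\delta^{1/4}}{1+q(z)}\le\frac{\tau}{(1+|z|)^2}
\]
at each of its points. Here we used $(1+|z|)^2\le(2+\sqrt q)^2\le5(1+q)$. Left circles are symmetric. Chords have duration at most $\delta$, so all $\ell_e\le1$.

The modified right circles are nested closed convex curves, and each encloses the preceding unmodified circle. On a cell, $p$ is therefore confined to the closure of two consecutive gaps. The same holds for $q$. By~\eqref{eq:gap}, both vary by $O(\delta/(1+r)^4)$, where $r$ is the range at any point of the cell. So does $y=(q-p)/4$. Hence $x^2=p-(y-1)^2$ varies by $O(\delta)$. A cell is connected, so $x$ varies by $O(\sqrt\delta)$.
\end{proof}

\begin{lemma}\label{lem:route}
For small $\delta$, there is $\beta=\beta(\delta)\ge0$, with $\beta\to0$ as $\delta\to0$, such that
\[
W_e(s)\le T(z_e(s))+\beta\qquad\text{for all edges $e$ and all }s\in[0,\ell_e].
\]
\end{lemma}

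\begin{proof}
Step 1: The network without chords. Let $z$ lie on a given edge. Choose an input $u^\circ$ that steers $z$ to $\zs$ in a time $t^\circ\le T(z)+\delta$, and call its trajectory $z^\circ$. Then $T(z^\circ(t))\ge t^\circ-t-\delta$, so~\eqref{eq:Tbounds} gives
\[
|z^\circ(t)|\ge t^\circ-t-c_0-1 .
\]
Let a second UAV start from the same pose and move along the network, with state $z(t)$ and input $u$. It first completes the given edge. At each vertex it takes $u=1$ if
\[
E(t):=\int_0^t(u-u^\circ)\,ds\le0,
\]
and $u=-1$ otherwise. (This is the rule of sigma-delta modulation.) On an edge of duration $\ell$ chosen with $E\le0$, the function $E$ is nondecreasing and stays at most $2\ell$. The other case is symmetric. By induction, $|E(t)|$ is at most twice the longest duration of an edge begun by time $t$.

The headings of the two UAVs differ by $|E(t)|$, so their positions differ by at most $\int_0^t|E|$. As long as this integral is at most $1$, we have $|z(s)|\ge t^\circ-s-c_0-2$ for $s\le t$. Therefore
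\[
1+t^\circ-t\le(c_0+3)(1+|z(s)|)\qquad\text{for }s\le t .
\]
Lemma~\ref{lem:fine} then yields
\[
|E(t)|\le\frac{2\tau(c_0+3)^2}{(1+t^\circ-t)^2},\qquad \int_0^t|E|\le2\tau(c_0+3)^2 .
\]
For small $\delta$ the last bound is less than $1$, so both estimates hold up to $t^\circ$. At that time the positions and the headings differ by $O(\tau)$. Hence $|z(t^\circ)-\zs|=O(\tau)$, with a constant that depends only on $R$.

Let the second UAV complete its current edge. This takes time at most $\tau$ and ends at a vertex within $O(\tau)$ of $\zs$. Both circles through that vertex belong to the network, as do $\{p=p^\star\}$ and $\{q=q^\star\}$. The maneuver of Lemma~\ref{lem:local} is thus a path in the network. The total duration is at most $T(z)+o(1)$ as $\delta\to0$, uniformly in $z$.

Step 2: Insertion of the chords. Delete all loops after the first edge of the path. Each replaced arc is then used at most twice, so the chords add at most $2\delta$. This proves the bound on circular edges. From a point of a chord, the next circular edge is reached within time and distance $\delta$. By~\eqref{eq:modulus}, this adds at most $\delta+\mu(\delta)$.
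\end{proof}

\begin{lemma}\label{lem:X}
Let $\delta$ be small and let $D$ be a neighborhood of $\zs$. There is a smooth function $X$ that varies by at most $2(d+\delta)$ on each cell and satisfies $\nabla X(z)\cdot F_u(z)\le-1$ in both of the following cases:
\begin{itemize}
\item[(i)] $|u|\le1$ and $uy\le0$;
\item[(ii)] $u=u_e$ and $z\in\bar e\setminus\Int\bar D$ for some edge $e$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $X=x\,(1+\chi(p)+\chi(q))$, where $\chi$ is smooth and nondecreasing, $\chi(0)=0$, and
\begin{equation}\label{eq:chi}
\int_0^\infty(1+s)\chi'(s)\,ds\le\delta\le\tfrac12 .
\end{equation}
If $\chi'$ is a sum of sufficiently narrow bumps, its values on the discrete set $P\cup Q$ can be any prescribed positive numbers. By~\eqref{eq:pq},
\[
\nabla X\cdot F_u=(uy-1)\bigl(1+\chi(p)+\chi(q)\bigr)-2x^2\bigl[(1-u)\chi'(p)+(1+u)\chi'(q)\bigr].
\]
This proves (i), and hence (ii) for chords.

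Fix $a\in P$ and consider the mirror images of the edges on $\{p=a\}$. On them $q=a$, so
\[
\nabla X\cdot F_1\le2|y-1|-4x^2\chi'(a).
\]
By (i), only the points with $y\ge0$ outside $\Int\bar D$ need attention. They form a compact set, on which $x\ne0$ by (N3). A large value of $\chi'(a)$ therefore gives (ii). The levels $b\in Q$ are treated in the same way, with $u=-1$, $p=b$ and $y\le0$.

Let $z$ and $z'$ lie in one cell. For $s$ between $p(z)$ and $p(z')$, Lemma~\ref{lem:fine} gives $|x|\le\sqrt{p(z)}\le1+s$. By~\eqref{eq:chi}, $|x|\,|\chi(p(z))-\chi(p(z'))|\le\delta$, and likewise for $q$. Hence $|X(z)-X(z')|\le2|x-x'|+2\delta\le 2(d+\delta)$.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We may assume $\varepsilon\le1$.

Step 1: Choice of the parameters. By Lemmas~\ref{lem:local}--\ref{lem:route}, choose $\delta$ so small that
\begin{equation}\label{eq:budget}
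8(d+\delta)+\beta+\mu(d+3\delta)\le\varepsilon/2 .
\end{equation}
Next choose $\lambda$ so small that Lemma~\ref{lem:terminal} applies, $10\lambda^{1/5}/c_1\le\varepsilon/4$, and $\bar D\cap\Gamma=\emptyset$. The last condition can be met by (N1). Take $X$ from Lemma~\ref{lem:X}. Finally, choose $\rho_e\in(0,\delta]$ such that:
\begin{itemize}
\item[(T1)] $4\rho_e$ is less than the distance from $e$ to $\bar D\cup\bigcup\{\overline{e'}:u_{e'}\ne u_e\}$;
\item[(T2)] $\nabla X\cdot F_{u_e}\le-1/2$ on $\bar U_e\setminus\Int\bar D$;
\item[(T3)] $3\rho_e\le\rho_{n(v_e)}$ if $v_e\ne\zs$, and $B(\zs,3\rho_e)\subset D$ if $v_e=\zs$.
\end{itemize}
The distance in (T1) is positive by (N2) and local finiteness. The tube $U_e$ lies within $2\rho_e$ of $e$, so (T2) holds for small $\rho_e$ by Lemma~\ref{lem:X} and compactness. To satisfy (T3), choose the radii in increasing order of $W(v_e)$. Then $\rho_{n(v_e)}$ is fixed before $\rho_e$. The tubes are compact and locally finite, so the minimum in~\eqref{eq:Lambda} exists.

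Suppose that $z$ and $\bar z$ both lie in $\Ucal$. Since $\bar D\subset\{y<0\}$, (T1) gives $\bar D\cap\Ucal=\emptyset$. So neither point lies in $D$. If $z\in U_e$ and $\bar z\in U_{e'}$, the distance between $e$ and $\overline{e'}$ is at most $2\rho_e+2\rho_{e'}$. Applying (T1) to the edge with the larger radius gives $u_e=u_{e'}$. Thus $\kappa(z)=\kappa(\bar z)$, and~\eqref{eq:law} is a well-defined memoryless law.

Now fix $M,\gamma>0$ and a sampled motion with $|z(0)|\le M$ and $\eta\le ch^2$. Up to the time $T(z(0))+2$, the range is at most $M':=2M+c_0+2$. Only finitely many edges come within distance $4$ of $B(0,M')$. The smallness conditions on $h$ and $c$ below involve only these edges, so they are uniform in the motion. In particular, we take $|\zeta_0-z(0)|\le\delta$.

Step 2: The samples enter $\Ucal$ quickly. Suppose that $\zeta_0\notin\Ucal$, and let $C$ be its cell. A point $\zeta_j\in C\setminus\Ucal$ is farther than $\rho_e$ from each edge $e$. For small $h$, the next sample is therefore in $C$ as well. At such a point there are three possibilities:
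\begin{itemize}
\item $f(\zeta_j)=0$;
\item $\zeta_j\in\bar D$, where $f\ge0$ and $y<0$;
\item $\zeta_j\in\bar U_e\setminus\bar D$ and $f(\zeta_j)=u_e$ for some $e$.
\end{itemize}
Lemma~\ref{lem:X}(i) and (T2) give $\nabla X\cdot F_f\le-1/2$ in all three cases. By~\eqref{eq:G}, $X$ decreases by at least $h/4$ per step. Since $X$ varies by at most $2(d+\delta)$ on $C$, there is a first index $i$ with $\zeta_i\in\Ucal$, and
\begin{equation}\label{eq:capture}
t_i\le8(d+\delta),\qquad |\zeta_i-z(0)|\le d+\delta .
\end{equation}
If $\zeta_0\in\Ucal$, this holds with $i=0$.

Step 3: The samples follow the tubes to $D$. Let $\zeta_j\in\Ucal\setminus D$. We claim that either $\zeta_{j+1}\in D$, or $\zeta_{j+1}\in\Ucal\setminus D$ and
\begin{equation}\label{eq:descent}
\Lambda(\zeta_{j+1})\le\Lambda(\zeta_j)-h .
\end{equation}
Let $(e,s)$ be the minimizing pair that defines $f(\zeta_j)=u_e$.

Suppose first that $s+h\le\ell_e$. The flow preserves distances. For $\nu\le\rho_e$, inequality~\eqref{eq:step} gives
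\[
|\zeta_{j+1}-z_e(s+h)|\le\rho_e(1+s)+\nu h\le\rho_e(1+s+h).
\]
Since $W_e(s+h)=W_e(s)-h$, the claim follows.

Suppose next that $s+h>\ell_e$, and put $v=v_e$. Then $|\zeta_{j+1}-v|\le2\rho_e+O(h)$. If $v=\zs$, then $\zeta_{j+1}\in D$ for small $h$, by (T3). Otherwise, for small $h$, we have $h\le\ell_{n(v)}$ and
\[
|\zeta_{j+1}-z_{n(v)}(h)|\le2\rho_e+O(h)\le3\rho_e\le\rho_{n(v)} .
\]
Since $W_{n(v)}(h)=W(v)-h\le W_e(s)-h$, the claim follows again.

If $\zeta_i\notin D$, then $\Lambda\ge0$ and~\eqref{eq:descent} show that a sample lies in $D$ by the time $t_i+\Lambda(\zeta_i)+h$. By~\eqref{eq:capture}, the minimizing point $z_e(s)$ for $\zeta_i$ is within $d+3\delta$ of $z(0)$. Lemma~\ref{lem:route} and~\eqref{eq:modulus} give
\[
\Lambda(\zeta_i)\le T(z(0))+\mu(d+3\delta)+\beta .
\]
By~\eqref{eq:budget}, in all cases a sample lies in $D$ by the time $T(z(0))+\varepsilon/2+h$.

Step 4: Arrival. By Lemma~\ref{lem:terminal}, $|z(t)-\zs|\le\gamma$ for all $t\ge T(z(0))+3\varepsilon/4+2h$. Taking $h\le\varepsilon/8$ completes the proof.
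\end{proof}

\begin{remark}
The tubes may be very thin, and the proof gives no practical values for $h_0$ and $c$. The theorem concerns sampled motions and their limits, and makes no claim about arbitrary Filippov solutions. By symmetry, the law $-f$ gives the same result for the counterclockwise orbit.
\end{remark}

\section{Limits on the Arrival Time}\label{sec:lower}

This section shows that $\varepsilon$ cannot be removed from Theorem~\ref{th:main}, and that the earlier laws stay far from the minimum time.

\begin{theorem}\label{th:lower}
Consider the UAV dynamics~\eqref{eq:dyn} with $R>1$.
\begin{itemize}
\item[(i)] No memoryless law is $0$-optimal in the sense of Definition~\ref{de:opt}.
\item[(ii)] Let $\alpha\in(0,\pi)$ and $r_1>0$. Consider the motions with $u\ge0$ at almost all times at which $r>r_1$ and $\dot r>-\cos\alpha$. For every $b<2(\pi-\alpha+\sin\alpha)$, there are a state $z$ and $\gamma>0$ such that no such motion from $z$ enters $B(\zs,\gamma)$ by the time $T(z)+b$.
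\end{itemize}
\end{theorem}

In both laws of~\cite{CMCK} and in the range and range rate law of~\cite{Cao}, $u$ has the sign of $\dot r+\sqrt{1-a^2/r^2}$ for large $r$, where $a$ is a constant. When these laws are limited to $|\omega|\le\wmax$, part (ii) applies for every $\alpha\in(0,\pi)$. In the original units, their worst-case delay is thus at least $2\pi/\wmax$. The clockwise form of the saturated law in~\cite{DYXH} satisfies the hypothesis with $\alpha=\pi/2$, so its worst-case delay is at least $(\pi+2)/\wmax$.

Both parts follow from the cost of turning the long way round.

\begin{lemma}\label{lem:detour}
Consider a sequence of motions with initial range $r_0\to\infty$ and $|\theta(0)|\to\alpha\in(0,\pi)$, which reach $\zs$ at times $t_f\le T(z(0))+O(1)$. There are times $t'\in[\sqrt{r_0},2\sqrt{r_0}]$ with $\cos\theta(t')\to1$. If each motion has $\cos\theta=-1$ at some time before $t'$, then
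\[
t_f\ge T(z(0))+2(\pi-\alpha+\sin\alpha)-o(1).
\]
\end{lemma}

\begin{proof}
Call $\int(1+\dot r)\,dt=\int(1-\cos\theta)\,dt$ the \emph{loss} of a motion. By~\eqref{eq:Tbounds}, the total loss $t_f+R-r_0$ is bounded, and $t_f\ge r_0-R$. This gives $t'$, and also $r(t')\le r_0-\sqrt{r_0}+O(1)$.

On $[0,t']$, equation~\eqref{eq:polar} gives $|\dot\theta|\le1+o(1)$. If $\cos\theta=-1$ occurs in this interval, the loss on it is at least
\[
\int_\alpha^\pi(1-\cos\phi)\,d\phi+\int_0^\pi(1-\cos\phi)\,d\phi-o(1)=2\pi-\alpha+\sin\alpha-o(1).
\]
The state $z(t')$ can also be reached as follows. Turn at full rate toward the target until $\theta=0$, fly straight, and finish with a turn of duration $o(1)$. The last turn is found by following a full-rate turn backward from $z(t')$ until $\theta=0$. The straight part has positive length by the bound on $r(t')$. This motion has loss $\alpha-\sin\alpha+o(1)$.

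For two motions with the same end states, the difference of the durations equals the difference of the losses. Replacing the first part of the given motion therefore saves at least $2(\pi-\alpha+\sin\alpha)-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(i) Suppose that $f$ is $0$-optimal. For large $r_0$, let
\[
\Omega=\{r_0<r<r_0+1,\ |\theta-\pi/2|<1/r_0\}.
\]
Either $\{f<0\}$ contains an open disc in $\Omega$, or $\{f\ge0\}$ is dense in $\Omega$ and hence in its mirror image. Start in that disc in the first case, and in the mirror image of $\Omega$ in the second. Arbitrarily small errors can then force $u\sin\theta\le0$ on an initial interval whose length does not depend on $h$. Some limit motion has the same property, and it reaches $\zs$ at the time $T(z(0))$.

This motion is a shortest path of curvature at most $1$ between its end poses. By the theorem of Dubins~\cite{Dubins}, such a path has the form arc--segment--arc or arc--arc--arc. The arcs have unit radius and length less than $2\pi$, and pieces may be empty. For large $r_0$, the path must contain a segment of length $r_0-O(1)$ that ends within $R+2$ of the target. So $\cos\theta=1-o(1)$ at the start of the segment.

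The first arc is therefore nonempty. It turns away from the target, since $u\sin\theta\le0$ initially. By~\eqref{eq:polar}, it passes through $\cos\theta=-1$ before the time $2\pi$. As $r_0\to\infty$, Lemma~\ref{lem:detour} gives $0\ge\pi+2-o(1)$, a contradiction.

(ii) Choose $\alpha'\in(\alpha,\pi)$ and $\gamma>0$ with $b+\mu(\gamma)+\gamma<2(\pi-\alpha'+\sin\alpha')$. Start at $\theta=-\alpha'$ with range $r_0\to\infty$. Suppose that for each $r_0$ some motion of the given kind enters $B(\zs,\gamma)$ by the time $T(z(0))+b$. It cannot enter before the time $r_0-R-\gamma$. Continue it from the entry point so that it reaches $\zs$ by $T(z(0))+b+\mu(\gamma)+\gamma$.

Up to the time $2\sqrt{r_0}$ we have $r>r_1$. Hence~\eqref{eq:polar} gives $\dot\theta\le0$ while $\theta\in[-\pi,-\alpha)$. The bearing must therefore pass through $-\pi$ before $\cos\theta$ can approach $1$. Lemma~\ref{lem:detour} now contradicts the choice of $\alpha'$ and $\gamma$.
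\end{proof}

\section{The Tangent Algorithm and Its Stability}\label{sec:gain}

The body coordinates also settle the behavior of the original law for all gains. In this section there is no turn rate limit, $r_d>0$ is arbitrary, and time is scaled so that $V=1$. The unsaturated law of~\cite{CMCK} reads
\begin{equation}\label{eq:tangent}
u=\begin{cases}2k\bigl(\sqrt{r^2-r_d^2}-x\bigr),& r\ge r_d,\\ 0,& r<r_d .\end{cases}
\end{equation}
The radius $r_a$ computed there is the positive root of $4k^2r_a^2(r_a^2-r_d^2)=1$.

\begin{theorem}\label{th:gain}
For every $k>0$, every Filippov solution of $\dot z=F_u(z)$ under~\eqref{eq:tangent} converges to $(0,r_a)$. In particular, $r(t)\to r_a$, and the UAV eventually circles clockwise.
\end{theorem}

\begin{proof}
Write $s_+=\max\{s,0\}$ and consider
\[
H=\tfrac{2k}{3}(r^2-r_d^2)_+^{3/2}-y .
\]
This is the analogue of the canonical angular momentum of a charge in a rotationally symmetric magnetic field. The function $H$ is $C^1$, has compact sublevel sets, and satisfies
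\[
\dot H=x\bigl(u-2k(r^2-r_d^2)_+^{1/2}\bigr).
\]
At almost all times at which $r=r_d$, we have $x=-r\dot r=0$, and both branches of~\eqref{eq:tangent} give $u=0$. So, almost everywhere, $\dot H=-2kx^2$ if $r>r_d$, and $u=\dot H=0$ if $r\le r_d$.

Every solution is therefore bounded, and $H$ is constant on its limit set. The limit set of a bounded Filippov solution of an autonomous system consists of whole trajectories~\cite{Filippov}. Along such a trajectory $x=0$, and hence $\dot r=0$, whenever $r>r_d$. So either $r\le r_d$ at all times, or $r$ is a constant larger than $r_d$.

In the first case $\dot x=-1$ almost everywhere, which contradicts boundedness. In the second case $x\equiv0$, so $uy=1$ with $u=2k\sqrt{r^2-r_d^2}>0$. This forces $y=r=r_a$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

For a static target and an orbit wider than the tightest turn, memoryless feedback of range and range rate can reach the orbit from every initial state within any given margin of the minimum time. This holds in the sample-and-hold sense, with small measurement errors, and in that sense the margin cannot be zero. It remains open how many tubes, and how small a sampling period, a given margin requires on a bounded region. The borderline radius $r_d=V/\wmax$ and the effect of wind or target motion on the arrival time are also left open.

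\end{document}
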